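# EXACT POSTERIOR RATES AND FALSE LIMITS FOR GENERALIZED PÓLYA URN SCHEMES IN NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

Ishwaran (1998) gave conditions under which the structural parameter of a finite semiparametric mixture has posterior tail probability at most $\exp(-r\delta_n)$, when the mixing variables come from an urn with $O(\log n)$ distinct values. We examine the limits of this result in the univariate normal location mixture with unknown variance $\theta_0$ and a compactly supported mixing distribution. For a Dirichlet process whose base density $h$ is positive and continuous, with $y^{-2}\log h(y)$ having a finite limit at infinity, the posterior of the variance obeys a large deviation law at speed $(\log n)^2$. The rate function is explicit. Thus $\delta_n=(\log n)^2$ is attained and cannot be improved.

Now let the base distribution be normal with variance $s^2$, and let the prior produce about $n^d$ distinct values, where $ds^2<\theta_0$. The large deviation law extends to regular urns with $d<1/2$ and to normalized generalized gamma priors with $0<d<1$. It shows that the posterior converges to $\theta_0-ds^2$. The restriction on the urn is needed: for normal data centered at the base mean, with $s^2<\theta_0$, the limit under the urn jumps to $\theta_0-s^2$ when $1/2<d<1$.

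*AMS subject classifications.* Primary 62G20; secondary 60F10, 62F15.

*Key words and phrases.* Dirichlet process, exchangeability, Gauss quadrature, large deviations, Mehler's formula, Pólya urn scheme, posterior inconsistency.

## 1. Introduction.

Let $\phi_\theta$ denote the centered normal density with variance $\theta$, and let $G_0$ be a compactly supported distribution on $\mathbb R$, for instance a finite one. The data $X^n=(X_1,\dots,X_n)$ are independent draws from the distribution $\mathbb P_0$ with density

$$f_0(x)=\int\phi_{\theta_0}(x-y)\,dG_0(y).\tag{1}$$

In the Bayesian model, $\theta\sim\pi_\theta$ and $Y^n\sim\pi_{Y^n}$ are independent, and the $X_i$ are conditionally independent with densities $\phi_\theta(\cdot-Y_i)$. Write $m_n(x^n|\theta)$ for the marginal density of the data given $\theta$, and $\pi(\cdot|X^n)$ for the posterior of $\theta$.

Ishwaran (1998) studied this hierarchy for general kernels, with $Y^n$ drawn from a generalized Pólya urn. His Theorem 3 bounds the posterior probability of $\{|\theta-\theta_0|\ge\varepsilon\}$ by $\exp(-r\delta_n)$, where $\delta_n$ comes from a testing condition. The paper leads to three questions.

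1. Is $\delta_n=n$ available in every model? This is left open in his Remark 1.
2. How far can the bound $O(\log n)$ on the expected number of distinct values be relaxed?
3. Exchangeability plays little part in his theorem. Does it ever affect the posterior limit?

We answer these questions for the model (1) by computing the posterior tail to first order in the exponent. For example, take a Dirichlet process with any precision and a Student or Laplace base density, and let $\pi_\theta$ have full support. Then for $0<\varepsilon<\theta_0$,

$$\pi\big(|\theta-\theta_0|\ge\varepsilon\,\big|\,X^n\big)=\exp\left\{-\frac{(1+o_p(1))(\log n)^2}{4\operatorname{arccosh}(\theta_0/\varepsilon)}\right\}.\tag{2}$$

The slow rate comes from the identity $f_0=(G_0*\phi_t)*\phi_{\theta_0-t}$. Every variance below $\theta_0$ fits the data perfectly, so the posterior ranks these values by the prior probability that $Y^n$ imitates a sample from $G_0*\phi_t$. When there are polynomially many distinct values, a whole interval of variances have marginal likelihoods of the same logarithmic order. Bounds that agree only up to constants would then not locate the posterior limit.

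Several earlier results are close to ours. Moment matching with $O(\log n)$ atoms, and prior mass bounds of the form $\exp\{-C(\log n)^2\}$, go back to Ghosal and van der Vaart (2001). Bariletto, Le, Rinaldo and Ho (2026) obtain contraction rates for an unknown common covariance when the prior confines the locations to a compact set. Nguyen, Le, Bariletto and Ho (2026) give further inverse bounds and minimax results in that setting. Compactness makes the variance identifiable, whereas it is not identifiable over the support of the usual conjugate prior. Ascolani (2026) bounds the marginal likelihood at a finite mixture, with a known kernel and compact locations. Miller and Harrison (2014) prove inconsistency for a different quantity, the number of components. To our knowledge, neither the rate function nor the false limits found here have appeared before.

The comparison of restricted marginals with $f_0^n$ follows Schwartz (1965), Clarke and Barron (1990) and Ishwaran (1998). Excluding well-fitting parameters through their small prior mass is also the strategy of Rousseau and Mengersen (2011). Gauss quadrature and moment matrices are established tools for normal mixtures; see Lindsay (1989), Wu and Verdú (2010) and Ma, Wu and Yang (2024). The expansion of a Gaussian kernel in rescaled Hermite functions is familiar from Zhu, Williams, Rohwer and Morciniec (1998). Our main step is to combine such an expansion with the Cauchy–Binet formula. This selects, from any well-fitting mixing distribution, a set of atoms on which the moment map has a large Jacobian. The resulting upper bound agrees with the lower bound given by quadrature.

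Section 2 describes the priors. The main result is Theorem 3 of Section 3, and Section 4 gives examples. Sections 5–8 contain the remaining proofs.

Throughout, $L=\log n$, and $c,C$ are positive constants that may change from line to line. An event is *negligible* if its probability is $O(e^{-L^3})$. After a translation we may assume that $G_0$ has mean zero.

## 2. Sampling schemes for the mixing variables.

Let $H$ be a distribution with Lebesgue density $h$. In the generalized Pólya urn, $Y_1\sim H$. For $i\ge2$, the value $Y_i$ is a fresh draw from $H$ with probability $\alpha_i\in(0,1)$. Otherwise it copies a uniformly chosen predecessor. The Dirichlet process with precision $A$ corresponds to $\alpha_i=A/(A+i-1)$.

Ties partition $\{1,\dots,n\}$ into *blocks*, and the least element of a block is its *birth time*. Given the partition, the values of the blocks are i.i.d. from $H$. Put $a(1)=1$ and $a(i)=(i-1)\alpha_i/(1-\alpha_i)$ for $i\ge2$. Multiplying the transition probabilities shows that a partition $\Pi$ has probability

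$$\prod_{i=2}^n\frac{1-\alpha_i}{i-1}\ \prod_{B\in\Pi}a(\min B)\,(|B|-1)!.\tag{3}$$

Call the urn *regular of index* $d\in[0,1)$ if $\alpha_i=i^{d-1+o(1)}$ and $\inf_i i\alpha_i>0$. Its expected number of distinct values is then $n^{d+o(1)}$. Moreover $\sup_i\alpha_i<1$, $\inf_ia(i)>0$ and $a(i)=i^{d+o(1)}$. Hence for each $\eta>0$,

$$a(i)\le C_\eta\, i^\eta a(j)\qquad\text{for all }j\ge i.\tag{4}$$

We will compare the urn with an exchangeable scheme having the same growth. Let $\mu=\sum p_j\delta_{y_j}$, where the $(p_j,y_j)$ form a Poisson process with intensity $Ap^{-1-d}e^{-p}h(y)\,dp\,dy$, for $A>0$ and $0<d<1$. Draw the $Y_i$ independently from $\mu/\mu(\mathbb R)$. This is the *normalized generalized gamma* (NGG) scheme of index $d$. Its block values are again i.i.d. from $H$. A partition with $k$ blocks has probability

$$V_{n,k}\prod_{B\in\Pi}\Gamma(|B|-d),\tag{5}$$

where $V_{n,k}$ depends on the partition only through $n$ and $k$ [Lijoi, Mena and Prünster (2007)].

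## 3. The exact posterior rate for $\theta$.

We use two conditions.

**CONDITION A.**

(i) $\pi_\theta$ gives positive mass to every open subinterval of $(0,\infty)$.

(ii) $h$ is positive and continuous, and $-2y^{-2}\log h(y)\to\beta\in[0,\infty)$ as $|y|\to\infty$.

**CONDITION B.** The scheme for $Y^n$ is one of the following.

(i) A regular urn of index $d=0$ with $\sum_{i\le n}\alpha_i=O(\log n)$.

(ii) A regular urn of index $0\le d<1/2$, with $d<\beta\theta_0$.

(iii) An NGG scheme of index $0<d<1$, with $d<\beta\theta_0$.

A normal base with variance $s^2$ has $\beta=1/s^2$. Student and Laplace bases have $\beta=0$.

Put $\theta_*=\theta_0-d/\beta$, with $\theta_*=\theta_0$ when $d=0$. For $0<\theta\le\theta_*$ with $\theta<\theta_0$, define

$$J(\theta)=\frac1{4u}+(\beta t-d)\frac{\tanh u}{8u^2},\qquad\text{where } t=\theta_0-\theta,\quad u=\operatorname{arccosh}\frac{\theta_0}{t}.\tag{6}$$

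If $d=0$, set $J(\theta_0)=0$. Set $J=\infty$ on the rest of $[0,\infty]$. Since $u^{-2}\tanh u$ decreases in $u$, the function $J$ is continuous and strictly decreasing on $(0,\theta_*]$. Its unique minimum is at $\theta_*$.

The first lemma bounds the marginal from below. It is proved in Section 6.

**LEMMA 1.** *Under Conditions A and B, for each $\theta\in(0,\theta_*)$ and $\delta>0$,*

$$\mathbb P_0^n\big\{m_n(X^n|\theta)\ge e^{-(J(\theta)+\delta)L^2}f_0^n(X^n)\big\}\to1.$$

For the reverse bound we need a distance that is sensitive to tails. Let

$$\rho(\mathbb P,\mathbb Q)=\sup_I\big|\sqrt{\mathbb P(I)}-\sqrt{\mathbb Q(I)}\big|,\qquad \varepsilon_n=L^2/\sqrt n,$$

where $I$ ranges over all half-lines. By Minkowski's inequality, $\rho$ does not increase when both arguments are convolved with the same distribution.

Suppose that $n$ independent variables with continuous laws have empirical distribution $\hat{\mathbb P}_n$ and average law $\bar{\mathbb P}$. Then, uniformly over these laws,

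$$\{\rho(\hat{\mathbb P}_n,\bar{\mathbb P})>\varepsilon_n\}\quad\text{is negligible.}\tag{7}$$

Indeed, a sum $S$ of independent Bernoulli variables satisfies $\Pr\{|\sqrt S-\sqrt{ES}|\ge x\}\le2e^{-x^2}$ by Chernoff's bound. Apply this with $x=L^2-1$ to the half-lines whose $\bar{\mathbb P}$-probabilities are multiples of $1/n$, and use monotonicity for the others.

Let $\hat G_n$ be the empirical distribution of $Y^n$, and put

$$q_n(\theta)=\pi_{Y^n}\{\rho(\hat G_n*\phi_\theta,\mathbb P_0)\le3\varepsilon_n\}.$$

The second lemma is proved in Section 7.

**LEMMA 2.** *Under Conditions A and B, for each $U\subseteq(0,\infty)$ with closure $\bar U$ in $[0,\infty]$,*

$$\limsup_n L^{-2}\log\sup_{\theta\in U}q_n(\theta)\le-\inf_{\bar U}J.$$

Together the lemmas give our main result.

**THEOREM 3.** *Suppose that $G_0$ has compact support and that Conditions A and B hold. For every interval $U\subseteq(0,\infty)$ whose interior meets $(0,\theta_*)$,*

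$$\frac{\log\pi(U|X^n)}{(\log n)^2}\to-\Big(\inf_UJ-J(\theta_*)\Big)\quad\text{in }\mathbb P_0^n\text{-probability}.\tag{8}$$

*For $U=[\theta_*+\varepsilon,\infty)$ with $\varepsilon>0$, the limit is $-\infty$. Hence the posterior concentrates at $\theta_*$, and for $0<\varepsilon<\theta_*$,*

$$\pi\big(|\theta-\theta_*|\ge\varepsilon\,\big|\,X^n\big)=\exp\big\{-[J(\theta_*-\varepsilon)-J(\theta_*)+o_p(1)](\log n)^2\big\}.\tag{9}$$

**PROOF.** Let $R_n(U)=\int_Um_n(X^n|\theta)\,d\pi_\theta/f_0^n(X^n)$ and $A_n=\{\rho(\hat{\mathbb P}_n,\mathbb P_0)\le\varepsilon_n\}$. By (7), $\mathbb P_0^n(A_n)\to1$. Applying (7) conditionally on $(\theta,Y^n)$ gives

$$\int_{A_n}R_n(U)\,d\mathbb P_0^n\le\sup_Uq_n+O(e^{-L^3}).$$

By Lemma 2 and Markov's inequality, $L^{-2}\log R_n(U)$ is asymptotically at most $-\inf_{\bar U}J$ in probability.

Now let the interior of $U$ meet $(0,\theta_*)$, so that $\inf_UJ=\inf_{\bar U}J$. Choose an open interval $U'\subseteq U\cap(0,\theta_*)$ on which $J<\inf_UJ+\delta$. By Fubini's theorem and dominated convergence, the inequality of Lemma 1 fails on a subset of $U'$ whose prior measure tends to zero in probability. Therefore $L^{-2}\log R_n(U)\to-\inf_UJ$. All the assertions follow on dividing $R_n(U)$ by $R_n((0,\infty))$. □

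**REMARK 1.** Under Conditions A and B, the testing Condition C3(i)–(ii) of Ishwaran (1998) holds with $\delta_n=(\log n)^2$. Use the sets $A_n$ above, take $\Theta_n=(0,\infty)$, and let

$$\mathscr Y_n^*=\{y^n:\rho(\hat G_n*\phi_\theta,\mathbb P_0)>2\varepsilon_n\text{ whenever }|\theta-\theta_0|\ge\varepsilon\}.$$

The errors of the test are negligible by (7). For large $n$, no $\theta\ge\theta_0+\varepsilon$ can violate the displayed inequality, by the deterministic argument for $d=0$ in Case 2 of Section 7. A violation at $\theta\le\theta_0-\varepsilon$ gives, by convolution, distance at most $3\varepsilon_n$ at the next point of a grid of mesh $1/n$ ending at $\theta_0-\varepsilon$. Lemma 2 and a union bound show that the complement of $\mathscr Y_n^*$ has prior probability at most $e^{-cL^2}$.

His Conditions C1 and C2(i)–(ii) also hold when $G_0$ is finite and $\pi_\theta$ has a positive continuous density. Theorem 3 therefore limits his general theorem in two ways. The rate $\delta_n=(\log n)^2$ can be best possible, even for the Dirichlet process. And the bound $O(\log n)$ in his Condition C2(iii) cannot be replaced by $O(n^d)$ for any $d>0$.

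**REMARK 2.** We make no claim when $d>0$ and $d\ge\beta\theta_0$, or for urns of index exactly $1/2$. The Pitman–Yor process is also outside Condition B. It gives polynomially small probability to a sample with a single block, so Lemma 9(iii) below fails for it.

## 4. Examples.

**EXAMPLE (Dirichlet process).** Condition B(i) holds, so the posterior is consistent under Condition A. If $\beta=0$, then (9) is (2). For a normal base with variance $s^2$, the coefficient of $(\log n)^2$ in (9) is

$$\frac1{4u}+\frac{\varepsilon\tanh u}{8s^2u^2},\qquad u=\operatorname{arccosh}\frac{\theta_0}\varepsilon.$$

It does not depend on $G_0$, the precision, the base mean or $\pi_\theta$. In the proof, the first term is the cost of tuning about $(\log n)/(2u)$ atoms finely enough. The second is the cost of placing them far enough out in the tails of $H$.

**EXAMPLE (Many distinct values).** Keep the normal base. Every regular urn of index zero has the same rate function as the Dirichlet process, even with $\exp(\sqrt{\log n})$ distinct values. A regular urn of index $0<d<\min(1/2,\theta_0/s^2)$ is inconsistent, with limit $\theta_0-ds^2$. The NGG scheme has this same limit whenever $ds^2<\theta_0$. In particular, the normalized inverse Gaussian prior, which is the case $d=1/2$, underestimates the variance by exactly $s^2/2$ when $s^2<2\theta_0$.

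**EXAMPLE (The effect of exchangeability).** Below $d=1/2$, the urn and the NGG scheme share the whole rate function. Above $1/2$ even their limits can differ.

**THEOREM 4.** *Let $G_0=\delta_0$ and $H=N(0,s^2)$ with $s^2<\theta_0$, and let $\pi_\theta$ have a positive continuous density. For a regular urn of index $1/2<d<1$, every $\varepsilon>0$ and every $0<b<2d-1$,*

$$\mathbb P_0^n\Big\{\pi\big(|\theta-(\theta_0-s^2)|\ge\varepsilon\,\big|\,X^n\big)\le\exp(-n^b)\Big\}\to1.$$

In this setting the NGG limit is $\theta_0-ds^2$ for all $0<d<1$. The urn follows it up to $d=1/2$ and then jumps from $\theta_0-s^2/2$ to $\theta_0-s^2$. The cause is a drift of the urn toward $H$, of size about $n^{d-1}$, which becomes visible once it exceeds $n^{-1/2}$. The proof is in Section 8.

## 5. Hermite coordinates for the mixing distribution.

Fix $\theta,t>0$ with $\theta_0=\theta+t$, and let $\cosh u=\theta_0/t$. Constants in this section are uniform over compact sets of $(\theta,t)$. Put

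$$g(y)=e^{-y^2/(2t)},\qquad v=t\tanh u,\qquad G_*=G_0*\phi_t.$$

The density of $G_*$ is $gr$, where $r(y)=(2\pi t)^{-1/2}\int e^{(yz-z^2/2)/t}dG_0(z)$. Jensen's inequality and compact support give $r\ge c$ and $|(\log r)'|\le C$. In the same way, $f_0\ge c\phi_{\theta_0}$.

Let $\psi_j^w(y)=(j!)^{-1/2}\mathrm{He}_j(y/\sqrt w)\,\phi_w(y)^{1/2}$, where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal weight. These functions form an orthonormal basis of $\mathscr L^2(\mathbb R)$, and they are bounded uniformly in $j$. For $\omega>0$, Mehler's formula states that

$$\sum_je^{-\omega j}\psi_j^1(x)\psi_j^1(y)=\frac{\exp\{-\frac14(x^2+y^2)\coth\omega+xy/(2\sinh\omega)\}}{\sqrt{2\pi(1-e^{-2\omega})}}.\tag{10}$$

See Szegő (1975) for these facts and for Gauss quadrature. Setting $x=y$ and rescaling gives

$$\psi_j^w(y)^2\le C(1+\omega^{-1/2})\exp\{\omega j-y^2\tanh(\omega/2)/(2w)\}.\tag{11}$$

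The choice $\omega=(j+1)^{-1/2}$ shows that, for each fixed $b$,

$$\int|\psi_j^w(y)|e^{b|y|}dy\le e^{C\sqrt{j+1}}.\tag{12}$$

Define $\chi_j=\psi_j^{v/2}$ and $\zeta_j=\psi_j^{\theta_0\tanh(u/2)}$. For a constant $C_0>0$,

$$\frac{\phi_\theta(x-y)\,g(y)}{\sqrt{\phi_{\theta_0}(x)}}=C_0\sum_je^{-ju/2}\zeta_j(x)\chi_j(y).\tag{13}$$

To check this, use (10) with $\omega=u/2$ and compare the coefficients of $x^2$, $y^2$ and $xy$. They agree because

$$\coth^2\frac u2=\frac{\theta_0+t}\theta,\qquad\coth\frac u2\coth u=\frac{\theta_0}\theta,\qquad2\sinh^2\frac u2=\frac\theta t.$$

Taking $\omega=2u$ and $\omega=4u$ in (11) gives

$$|\chi_j/g|\le Ce^{ju},\qquad|\chi_j(y)/g(y)|\le Ce^{2ju-cy^2}.\tag{14}$$

For a finite signed measure $\Lambda$, our coordinates are

$$c_j(\Lambda)=\int(\chi_j/g)\,d\Lambda.$$

Write $\|f\|_*^2=\int f^2/\phi_{\theta_0}$. For a positive integrable $f$, we have

$$\Big|\int f-1\Big|\le\|f-f_0\|_*,\qquad \mathrm{Hel}\Big(\frac f{\int f},f_0\Big)\le2\|\sqrt f-\sqrt{f_0}\|_2\le C\|f-f_0\|_*,\tag{15}$$

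where Hel denotes the $\mathscr L^2$ distance between square roots.

**LEMMA 5.** (i) *If $\int g^{-1/2}d|\Lambda|<\infty$, then*

$$\|\Lambda*\phi_\theta\|_*\le C\int g^{-1/2}d|\Lambda|,\qquad\|\Lambda*\phi_\theta\|_*^2=C_0^2\sum_je^{-ju}c_j(\Lambda)^2.$$

(ii) *If $G$ is a distribution with $\rho(G*\phi_\theta,\mathbb P_0)\le3\varepsilon_n$, then for $j\le L/u$,*

$$|c_j(G-G_*)|\le\kappa_j:=n^{-1/2}e^{ju/2+C\sqrt L}.$$

**PROOF.** A Gaussian integral gives $\|\phi_\theta(\cdot-y)\|_*^2=Ce^{y^2/(\theta_0+t)}\le C/g(y)$. Part (i) follows from Minkowski's inequality, (13) and Parseval's identity.

For (ii), put $b_j=\zeta_j/\sqrt{\phi_{\theta_0}}$. Let $F$ and $F_0$ be the distribution functions of $G*\phi_\theta$ and $\mathbb P_0$. By (13),

$$C_0e^{-ju/2}c_j(G-G_*)=\int b_j\,d(F-F_0)=-\int b_j'(F-F_0)\,dx.$$

Apply the hypothesis to the half-line from $x$ that points away from the origin. This yields

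$$|F(x)-F_0(x)|\le C\varepsilon_n\sqrt{\phi_{\theta_0}(x)}\,e^{C|x|}+9\varepsilon_n^2.$$

By the Hermite recurrences, $b_j'$ is a combination of $b_{j-1}$ and $b_{j+1}$ with coefficients $O(\sqrt{j+1})$. By (12), the first term contributes at most $\varepsilon_ne^{C\sqrt L}$. For the second, (11) with $\omega=u+1/(j+1)$ gives $\int|b_j|\le C\sqrt{j+1}\,e^{ju/2}$, and $e^{ju/2}\le\sqrt n$. □

A *configuration* is a measure $\Gamma=\sum_{l=1}^Kp_l\delta_{y_l}$ with $p_l>0$ and $y_1<\dots<y_K$. Define

$$d\lambda=\prod_l\frac{dp_l\,dy_l}{p_l},\qquad\Phi(\Gamma)=(c_j(\Gamma))_{0\le j<2K},\qquad D(\Gamma)=\det[\psi_a^v(y_l)]^2\prod_l\frac{p_l}{g(y_l)},$$

where $0\le a<K$ and $1\le l\le K$ in the determinant.

**LEMMA 6.** *The map $\Phi$ is injective. Its absolute Jacobian with respect to $\lambda$ is $e^{O(K)}D(\Gamma)^2$.*

**PROOF.** Put $w_l=p_le^{-y_l^2/(2v)}/g(y_l)$. Then $\Phi$ is a triangular transformation of the moments $\sum_lw_ly_l^j$, $j<2K$, with diagonal entries $(\pi v)^{-1/4}(2/v)^{j/2}(j!)^{-1/2}$. These moments determine a measure with $K$ atoms, so $\Phi$ is injective.

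Let $\Delta=\prod_{l<m}(y_m-y_l)$. By the confluent Vandermonde formula, the moments have Jacobian $\Delta^4\prod w_l^2$ with respect to $(\log w_l,y_l)$. The change from $(\log p_l,y_l)$ to these variables has Jacobian one. On the other hand,

$$D=\Delta^2\prod_lw_l\prod_{a<K}\frac{(2\pi v)^{-1/2}}{v^aa!}.$$

Pair the indices $j=2a$ and $j=2a+1$. The ratio of the Jacobian to $D^2$ becomes

$$C^K\prod_{a<K}\frac{4^a(a!)^2}{(2a)!\sqrt{2a+1}},$$

and these factors are bounded above and below by Stirling's formula. □

Let $V_K$ be the span of $\psi_0^v,\dots,\psi_{K-1}^v$. For a measure $\nu$, let $M$ and $M'$ be the Gram matrices of these functions under $d\nu$ and $y^2d\nu$. Suppose that, as $K\to\infty$,

$$\int f^2d\nu=(1+o(1))\int f^2r\,dy\quad\text{uniformly over }f\in V_{K+1}.\tag{16}$$

We claim that

$$\det M\ge c^K,\qquad\operatorname{tr}(M^{-1}M')=(1+o(1))vK^2.\tag{17}$$

The first assertion follows from $r\ge c$. For the second, (16) compares both $M$ and $M'$ with their values at $d\nu=r\,dy$, so it suffices to treat that case. Let $f_a=P_ae^{-y^2/(4v)}$ be orthonormal in $\mathscr L^2(r\,dy)$, with $P_a$ a polynomial of degree $a$. Put $\mu_a=\int y^2f_a^2r$. The identity $\int(yf_a^2r)'=0$ gives

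$$|\mu_a/v-(2a+1)|=\Big|\int y(\log r)'f_a^2r\Big|\le C\sqrt{\mu_a}.$$

Hence the trace $\sum_{a<K}\mu_a$ equals $vK^2+O(K^{3/2})$, which proves (17).

The next lemma extracts a configuration from any measure that fits well.

**LEMMA 7.** *Let $\Lambda=\sum_{i=1}^Np_i\delta_{y_i}$, with $p_i>0$ and $y_i^2\le C_1K$, satisfy $\max_{j\le2K}|c_j(\Lambda-G_*)|=o(1/K)$. For each $\delta>0$ and all large $K$, some $K$ of its atoms form a configuration with*

$$D\ge(c/N)^K,\qquad\sum_ly_l^2\ge(1-\delta)vK^2.$$

**PROOF.** If $f\in V_{K+1}$, then $f^2=\sum_{j\le2K}e_j\chi_j$, where

$$\sum|e_j|\le\sqrt{2K+1}\,\|f\|_\infty\|f\|_2\le CK\|f\|_2^2.$$

So $d\nu=g^{-1}d\Lambda$ satisfies (16). By the Cauchy–Binet formula,

$$\det(M+xM')=\sum_{|S|=K}D(S)\prod_{i\in S}(1+xy_i^2).$$

Choose $S$ with probability $D(S)/\det M$. Differentiating at $x=0$ and using (17), we find that $\sum_Sy_i^2$ has mean $(1+o(1))vK^2$. It never exceeds $C_1K^2$. It is therefore at least $(1-\delta)vK^2$ with probability bounded away from zero. There are at most $N^K$ subsets and $\det M\ge c^K$, so one of these subsets has the required $D$. □

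In the other direction, we can complete a small measure to one that fits well. Take

$$K=\lceil L/(2u)+L^{3/4}\rceil,$$

and fix a sequence $\gamma_n\to0$. Call a measure $\Lambda\ge0$ *admissible* if $\int g^{-1}d\Lambda\le\gamma_n$ and there is a function $e$ with $|e|\le\gamma_n$ and $c_j(\Lambda)=\int\chi_je$ for $j<2K$.

**LEMMA 8.** *For each admissible $\Lambda$ there is a set $\mathscr C(\Lambda)$ of configurations with $\lambda(\mathscr C(\Lambda))\ge\exp\{-L^2/(4u)-o(L^2)\}$. Uniformly in $\Lambda$ and in $\Gamma\in\mathscr C(\Lambda)$,*

$$\|(\Lambda+\Gamma)*\phi_\theta-f_0\|_*=o(n^{-1/2}),\tag{18}$$

$$y_l^2\le CL,\qquad\sum_ly_l^2\le(1+o(1))vK^2,\qquad\frac cL\le\frac{p_l}{g(y_l)}\le e^{C\sqrt L}.\tag{19}$$

**PROOF.** Let $\mathscr C(\Lambda)$ consist of the configurations for which the numbers $z_j=c_j(\Lambda+\Gamma-G_*)$ lie in the box

$$|z_j|\le L^{-2}\min(1,n^{-1/2}e^{ju/2}),\qquad j<2K.$$

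This box has volume $\exp\{-L^2/(4u)+o(L^2)\}$.

Every $z$ in the box is attained. To see this, put $R=r-e+\sum_{j<2K}z_j\chi_j$, which equals $(1+o(1))r$ uniformly on the line. The $K$-point Gauss rule for the weight $Re^{-y^2/(2v)}$ has positive weights and is exact through degree $2K-1$. Write its nodes as $y_l$ and its weights as $\nu_le^{-y_l^2/(2v)}$. Then $p_l=\nu_lg(y_l)$ defines a configuration with the given $z$. By Lemma 6 it is the only one.

Let $f_l\in V_K$ vanish at every node except $y_l$, with $\int f_l^2R=1$. Exactness shows that the $f_l$ are orthonormal in $\mathscr L^2(R\,dy)$, that $\nu_lf_l(y_l)^2=1$, and that $y_l=\int yf_l^2R$. Thus $y_l^2\le\int y^2f_l^2R$, and summing with (17) bounds $\sum y_l^2$. Since $\|f_l\|_2\le C$, we also have

$$f_l(y)^2\le C\sum_{a<K}\psi_a^v(y)^2\le C\min(K,e^{K-cy^2}).$$

This gives $\nu_l\ge c/K$ and $y_l^2\le CK$.

A Gauss rule underestimates the integral of a function whose derivative of order $2K$ is nonnegative, because the Hermite interpolant at the nodes lies below the function. Apply this to $\exp\{(1-K^{-1/2})y^2/(2v)\}$. We get

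$$\sum_l\nu_le^{-y_l^2/(2v\sqrt K)}\le\int Re^{-y^2/(2v\sqrt K)}dy\le e^{C\sqrt K},$$

which completes (19). It follows that $D\le e^{o(L^2)}$, and Lemma 6 then gives the bound on $\lambda(\mathscr C(\Lambda))$.

Finally, for $j\ge2K$, the bounds (12) and (19) give $|c_j(\Lambda+\Gamma-G_*)|\le e^{C\sqrt j}$. By Lemma 5(i), the square of the left side of (18) is at most $CK/(nL^4)+e^{-2Ku+C\sqrt K}=o(1/n)$. □

The connection with (6) is the identity

$$J(\theta)L^2=\frac{L^2}{4u}+\Big(\beta-\frac dt\Big)\frac v2\Big(\frac L{2u}\Big)^2.\tag{20}$$

If $\beta t\ge d$, then Lemma 8 and Condition A(ii) give, uniformly on $\mathscr C(\Lambda)$,

$$\lambda(\mathscr C(\Lambda))\prod_lp_l^{-d}h(y_l)\ge e^{-(J(\theta)+o(1))L^2}.\tag{21}$$

## 6. Lower bound for the marginal.

We will use the following observation. If $m_n\ge C_n\tilde f_n$ for constants $C_n>0$, and $\|\tilde f_n-f_0^n\|_1\to0$, then

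$$\mathbb P_0^n\{m_n<C_nf_0^n/2\}\le2\|\tilde f_n-f_0^n\|_1\to0.\tag{22}$$

**PROOF OF LEMMA 1.** Fix $\theta<\theta_*$. Under B(ii) or B(iii) we have $\beta t>d$, and $hg^{-d'}$ is bounded and integrable for every $d'<\beta t$. The sequence $\gamma_n$ in the definition of admissibility is taken to decrease sufficiently slowly.

*The NGG scheme.* Let $\Lambda$ be the part of $\mu$ formed by the jumps with $p<g(y)/L^2$. The mean measure of $g^{-1}d\Lambda$ has a density $\bar e\le CL^{2d-2}hg^{-d}$. Also

$$\operatorname{Var}c_j(\Lambda)\le C\int g^{-2}(g/L^2)^{2-d}h\le CL^{2d-4}.$$

The function $e=\bar e+\sum_{j<2K}(c_j(\Lambda)-Ec_j(\Lambda))\chi_j$ therefore satisfies $E\|e\|_\infty=O(L^{d-1})$. So $\Lambda$ is admissible with probability tending to one.

The other jumps form an independent Poisson process of total intensity $O(L^{2d})=o(L^2)$. By (19), the configurations in $\mathscr C(\Lambda)$ lie in its domain. Given an admissible $\Lambda$, this process forms such a configuration with probability

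$$e^{-o(L^2)}\int_{\mathscr C(\Lambda)}\prod_lAe^{-p_l}p_l^{-d}h(y_l)\,d\lambda\ge e^{-(J(\theta)+o(1))L^2}.$$

On that event, (15) and (18) put the mixture density within Hellinger distance $o(n^{-1/2})$ of $f_0$. Its $n$-fold product is then within $o(1)$ of $f_0^n$ in $\mathscr L^1$, and (22) applies.

*The urn.* We first suppress early births. We then split the block containing index 1 into $K$ pieces. Finally, we show that the resulting data look i.i.d. Run the urn to time $N=\lceil n^{C_2}\rceil$, where $C_2\ge4$ is large enough that $L^2/g(y_l)\le N$ for all nodes satisfying (19).

*Step 1: suppressing births.* Call the block containing 1 the *root*, and call the other blocks *minor*. Under B(i), let $\Omega$ be the event that there are no minor blocks. Its probability is $e^{-O(L)}$, and the estimates below for minor blocks are vacuous.

Under B(ii), let $\Omega$ be the event that the birth time $T$ and value $y$ of every minor block satisfy $Tg(y)\ge L^2$. Choose $\eta>0$ and $d'$ with $d+2\eta<d'<\min(1/2,\beta t)$. Births and fresh values are independent across times, so

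$$-\log\pi_{Y^N}(\Omega)\le C\sum_T\alpha_TH\{g<L^2/T\}\le C\int(L^2/g)^{d'}h=o(L^2).$$

Condition on $\Omega$. The process is still an urn, and its birth intensity at $(T,y)$ is at most $C\alpha_Th(y)1\{Tg(y)\ge L^2\}$.

Label the root 0. Label the minor blocks $1,\dots,k$ in the order of their values $y_j$, and let $T_j$ be their birth times. Let $z_i$ be the label of index $i$. Draw $(w_0,\dots,w_k)$ from the Dirichlet distribution whose parameters are the block sizes, and put

$$\Lambda=\sum_{j\ge1}w_j\delta_{y_j},\qquad Z=\sum_{j\ge1}T_j^{1/2+2\eta}w_jg(y_j)^{-1/2}.$$

Given the birth times and values, the relative size of a block is a supermartingale after its birth. So $w_j$ has conditional mean at most $1/T_j$. Hence

$$E\int g^{-1}d\Lambda\le C\int\frac hg\sum_{T\ge L^2/g}\frac{\alpha_T}T\le CL^{2d'-2}=o(1/L).$$

Taking $e=\sum_{j<2K}c_j(\Lambda)\chi_j$ shows that $\Lambda$ is admissible with probability tending to one. When $Tg\ge L^2$, we have $g^{-1/2}\le g^{-d'}(T/L^2)^{1/2-d'}$. Therefore

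$$EZ\le CL^{2d'-1}\sum_T\alpha_TT^{2\eta-d'}\to0.\tag{23}$$

The proportion of minor indices among the first $i$ is a submartingale, with mean at most $C\sum_{T\ge L^2}\alpha_T/T=o(1)$. By Doob's inequality, with probability tending to one it stays below $1/2$ for all $i\le N$.

*Step 2: splitting the root.* When $\Lambda$ is admissible, draw $\Gamma=\sum p_l\delta_{\xi_l}$ from the normalized restriction of $\lambda$ to $\mathscr C(\Lambda)$. Put $\sigma=\sum p_l$ and $\bar p_l=p_l/\sigma$. Independently give each index in the root the value $\xi_l$ with probability $\bar p_l$. When $\Lambda$ is not admissible, leave the sample unchanged. Let $\mathbb Q$ be the law of the whole construction.

By (15) and (18), $\sigma=w_0+o(n^{-1/2})$ for admissible $\Lambda$. In particular $\sigma\in[1/2,2]$, and the distribution $G=\Lambda+(w_0/\sigma)\Gamma$ satisfies

$$\|G*\phi_\theta-f_0\|_*=o(n^{-1/2}).\tag{24}$$

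Let $\tau_l$ be the first index given the value $\xi_l$. Let $E_n$ be the event that $\Lambda$ is admissible and

$$1/(L^2\bar p_l)\le\tau_l<L^2/g(\xi_l)\quad\text{for all }l.$$

Each lower bound fails with probability at most $L^{-2}$. While the minor proportion stays below $1/2$, each upper bound fails with probability at most $e^{-cL}$, by (19). Thus $\mathbb Q(E_n)\to1$.

By (3), splitting a root $U$ into $U_1,\dots,U_K$ multiplies the probability of the partition by

$$\prod_la(\tau_l)\,\frac{\prod_l(|U_l|-1)!}{(|U|-1)!}=\prod_la(\tau_l)\int\prod_l\bar p_l^{\,|U_l|}\,\frac{d\bar p}{\prod_l\bar p_l},$$

where the integral is over the simplex. On $E_n$, the pieces are exactly the blocks with $Tg(y)<L^2$. The original partition can thus be recovered, and no sample is counted twice. Since $d\lambda=(d\sigma/\sigma)\,d\bar p\,d\xi/\prod\bar p_l$, every Borel set $S$ satisfies

$$\pi_{Y^N}(S)\ge\frac{\pi_{Y^N}(\Omega)}{\log4}\int_{E_n\cap\{Y^N\in S\}}\lambda(\mathscr C(\Lambda))\prod_la(\tau_l)h(\xi_l)\,d\mathbb Q.$$

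On $E_n$ we have $a(\tau_l)\ge n^{-o(1)}p_l^{-d}$. By (21),

$$\pi_{Y^N}(S)\ge e^{-(J(\theta)+o(1))L^2}\,\mathbb Q(E_n\cap\{Y^N\in S\}).$$

Under $\mathbb Q$, generate $X_i$ from $\phi_\theta(\cdot-Y_i)$ for $i\le n$. By (22), it remains to show that the law of $X^n$ is within $o(1)$ of $\mathbb P_0^n$ in total variation.

*Step 3: the law of the data.* Let $\mathscr F_0$ be generated by $\Lambda$, $\Gamma$ and $z_{n+1},\dots,z_N$. Let $\mathscr F_i$ also include the first $i$ labels and observations. The probability that some minor label is absent from $(n,N]$ is at most

$$n\prod_{n<i\le N}\Big(1-\frac1{2(i-1)}\Big)\le n\sqrt{n/N}\to0.$$

So we may condition on the $\mathscr F_0$-event that $\Lambda$ is admissible and every minor label occurs in $(n,N]$.

Multiply (3) by the Dirichlet density of the weights. Given $\mathscr F_0$, the labels $z_2,\dots,z_n$ then have probability proportional to

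$$\prod_{i\le n}w_{z_i}\prod_{j\ge1}a(T_j)1\{T_jg(y_j)\ge L^2\}.$$

Consider changing $z_i$ from $j\ge1$ to 0. If $j$ has occurred before $i$, no birth time changes. The odds of $z_i=j$ against $z_i=0$, given $\mathscr F_{i-1}$, are then exactly $w_j/w_0$. Otherwise the change postpones $T_j$ from $i$ to a later time, at most $N$, and the constraint remains satisfied. By (4), the odds are then at most $Ci^\eta w_j/w_0$.

The conditional law of $Y_i$ is therefore proportional to

$$G+\sum_{j\ge1:\,T_j\ge i}e_{ij}w_j\delta_{y_j},\qquad|e_{ij}|\le Ci^\eta.$$

Let $f_i$ be the conditional density of $X_i$ given $\mathscr F_{i-1}$. By (15), (24) and Lemma 5(i),

$$\mathrm{Hel}(f_i,f_0)\le o(n^{-1/2})+Ci^{-1/2-\eta}Z.$$

By (23), the sum of the squares of these distances tends to zero in probability.

We finish with the standard Hellinger martingale argument. Put

$$\ell_i=\prod_{m\le i}\frac{f_0(X_m)}{f_m(X_m)},\qquad B_i=\prod_{m\le i}\int\sqrt{f_mf_0}.$$

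The sequence $B_i$ is predictable and nonincreasing, and $B_n\to1$ in probability. The process $\sqrt{\ell_i}/B_i$ is a martingale with mean one. Stopped just before $B_i$ falls below $1-\delta$, it has second moment at most $(1-\delta)^{-2}$. Since $\delta$ is arbitrary, $\ell_n\to1$ in probability. As $E\ell_n=1$, the convergence also holds in $\mathscr L^1$. Under $\ell_n\,d\mathbb Q$, the law of $X^n$ is $\mathbb P_0^n$. This proves the total variation bound. □

## 7. Upper bound for the marginal.

We need three properties of the prior. Let $\mathscr N(m)$ be the number of blocks of size at least $m$ at time $n$. For a set $S$ of $K$ blocks, let $\Gamma_S$ be the corresponding part of $\hat G_n$.

**LEMMA 9.** *Assume Conditions A and B.*

(i) *For each $\eta>0$, outside a negligible event, $\mathscr N(m)\le n^\eta(n/m)^d$ for all $1\le m\le n$.*

(ii) *If $K=O(L)$, then uniformly over measurable $F\ge0$,*

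$$E\sum_{|S|=K}F(\Gamma_S,\hat G_n-\Gamma_S)\le e^{o(L^2)}\sup_\Lambda\sum_{n_1,\dots,n_K=1}^n\int F\Big(\sum_l\frac{n_l}n\delta_{y_l},\Lambda\Big)\prod_l\frac{(n/n_l)^dh(y_l)\,dy_l}{n_l}.$$

(iii) *If $d>0$, $x>0$ and $\beta x^2/(2d)<b<1$, then the event $\hat G_n[x\sqrt L,\infty)<n^{-b}$ is negligible.*

**PROOF.** (i) For the urn, put $T=\lceil n^{1+\eta/2}/m\rceil$. The number of births up to $\min(T,n)$ has mean at most $n^{\eta/2+o(1)}(n/m)^d$, so Chernoff's bound controls it.

The size of a block born at $T'>T$ is dominated by that of one color in an ordinary Pólya urn started from $T'$ singletons. The color counts in that urn are uniform over the compositions of $n$ into $T'$ parts. So the block reaches size $m$ with probability at most

$$\binom{n-m}{T'-1}\Big/\binom{n-1}{T'-1}\le e^{-(m-1)(T'-1)/n}\le e^{-n^{\eta/2}/2}.$$

A union bound over $m$ and $T'$ finishes this case.

For the NGG scheme, Poisson tail bounds give two facts outside a negligible event. First, $\mu(\mathbb R)\ge n^{-\eta/3}$. Second, for every dyadic $x\le1$, at most $n^{\eta/3}x^{-d}$ jumps exceed $x$. The normalized weights $w_j$ then satisfy $\#\{j:w_j\ge x\}\le Cn^{2\eta/3}x^{-d}$ for all $x\le1$. Hence

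$$E[\mathscr N(m)|\mu]\le\sum_j\min(1,nw_j/m)\le Cn^{2\eta/3}(n/m)^d.$$

Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)], so Chernoff's bound applies to $\mathscr N(m)$ given $\mu$.

(ii) Let $U\subseteq\{1,\dots,n\}$ and let $R$ be a partition of its complement. Let $W(R;\mathbf n)$ be the sum of the probabilities of $R\cup\{B_1,\dots,B_K\}$ over ordered splits of $U$ with $|B_l|=n_l$. We claim that

$$W(R;\mathbf n)\le e^{o(L^2)}W(R;\mathbf n')\tag{25}$$

whenever $\sum n_l'=\sum n_l$ and $1\le n_l'\le n_l$ for $l\ge2$.

For the NGG scheme, (5) makes $W$ proportional to $\prod\Gamma(n_l-d)/n_l!$. Each factor is decreasing in $n_l$ and lies between $cn^{-2}$ and $C$. This gives (25).

For the urn, (3) makes $W$ proportional to $E\prod_la(T_l)/n_l$. Here $U$ is colored uniformly with counts $\mathbf n$, and $T_l$ is the first index of color $l$. For each $l\ge2$, recolor $n_l-n_l'$ uniformly chosen indices of color $l$ with color 1. The new coloring is uniform with counts $\mathbf n'$, and $T_l$ cannot decrease for $l\ge2$. By (4), each of these factors decreases by at most a factor $C_\eta n^\eta$. The first factor decreases by at most $Cn^2$. Since $\eta$ is arbitrary, (25) follows.

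Fix a dyadic class $m_l\le n_l<2m_l$ for $l=1,\dots,K$. Average (25) over $m_l/2<n_l'\le m_l$ for $l\ge2$. This gives

$$W(R;\mathbf n)\le e^{o(L^2)}W^+(R)\prod_ln_l^{-1},$$

where $W^+(R)$ is the sum of $W(R;\mathbf n')$ over all $\mathbf n'$ with every $n_l'>m_l/2$. By (i),

$$\sum_RW^+(R)\le E\prod_l\mathscr N(\lceil m_l/2\rceil)\le e^{o(L^2)}\prod_l(n/m_l)^d.$$

Now integrate the block values, which are i.i.d. from $H$, and sum over the $(CL)^K=e^{o(L^2)}$ dyadic classes.

(iii) Put $I=[x\sqrt L,\infty)$ and choose $b'$ between $\beta x^2/(2d)$ and $b$. Then $n^{b'd}H(I)$ exceeds a positive power of $n$. For the NGG scheme, outside a negligible event, $I$ contains a jump larger than $n^{-b'}$. Also $\mu(\mathbb R)\le L^4$ outside a negligible event, since $Ee^{\mu(\mathbb R)/2}<\infty$. A binomial tail bound gives the result.

For the urn, outside a negligible event, at least $n^c$ values fall in $I$ by time $n^{b'}$. Let $N_i$ be the count in $I$ at time $i\ge n^{b'}$, and fix a small $\eta>0$. Each draw during $(i,(1+\eta)i]$ falls in $I$ with conditional probability at least $(1-2\eta)N_i/i$. Except with probability $\exp(-c_\eta n^c)$, the count grows over this period by a factor of at least $1+\eta(1-3\eta)$. The proportion in $I$ is thus multiplied by at least $1-3\eta^2$. There are $O(L/\eta)$ periods, so the final proportion is at least $n^{-b'-C\eta}$. □

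**PROOF OF LEMMA 2.** By compactness of $[0,\infty]$, it suffices to show that $\limsup L^{-2}\log q_n(\theta_n)\le-J(\theta)$ along any subsequence on which $\theta_n\to\theta$. There is nothing to prove if $\theta=\theta_0=\theta_*$.

*Case 1: $0<\theta\le\theta_*$ and $\theta<\theta_0$.* Use Section 5 with $\theta_n$ and $t_n=\theta_0-\theta_n$, suppressing the index on $t,u,v$ and $g$. Note that $\beta t\ge d-o(1)$. Fix small $\delta,\eta>0$, and now take

$$K=\lfloor(1-\delta)L/(2u)\rfloor.$$

On the event defining $q_n$, Lemma 5(ii) gives

$$|c_j(\hat G_n-G_*)|\le\kappa_j\le n^{-\delta/3},\qquad j\le2K.\tag{26}$$

We first discard atoms that contribute little. By (14), for a large constant $C_1$, the atoms with $y^2>C_1L$ contribute at most $1/n$ to each coordinate in (26).

Cover $\{y^2\le C_1L\}$ by unit intervals $I$. By Lemma 9(i) and binomial tail bounds, outside a negligible event, each $I$ contains at most $n^{2\eta}(1+p^{-d}H(I))$ atoms of mass at least $p$, for every $p>0$. On $I$, the function $g$ varies by a factor $n^{o(1)}$, and $H(I)\le n^{o(1)}g^d$. Hence, for all $x>0$,

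$$\#\{\text{atoms }(p,y):y^2\le C_1L,\ p/g(y)\ge x\}\le n^{3\eta}(1+x^{-d}).$$

Call an atom *heavy* if $y^2\le C_1L$ and $p/g(y)\ge x_0=n^{-4\eta/(1-d)}$. There are at most $n^{C\eta}$ heavy atoms. Integrating the last bound over $0<x<x_0$ shows that the other atoms in this range have $\sum p/g(y)\le Cn^{-\eta}$.

The heavy part of $\hat G_n$ therefore satisfies the hypotheses of Lemma 7. So there is a set $S$ of $K$ heavy atoms with

$$D(\Gamma_S)\ge e^{-C\eta L^2},\qquad\sum_Sy_l^2\ge(1-\delta)vK^2.$$

By (26), $\Phi(\Gamma_S)$ lies in a box with half-sides $\kappa_j$ whose center depends only on $\hat G_n-\Gamma_S$. Let $F$ be the indicator of all these properties, and apply Lemma 9(ii). Where $F=1$,

$$\prod_lp_l^{-d}h(y_l)\le\exp\Big\{-\Big(\beta-\frac dt\Big)(1-\delta)\frac{vK^2}2+C\eta L^2+o(L^2)\Big\}.$$

To convert the sum over the $n_l$ to an integral, let $p_l$ range over $[n_l/n,(n_l+1)/n)$. The integral of $dp_l/p_l$ over this interval is at least $1/(2n_l)$. This change can only increase $D$. By (14), it moves $c_j$ by at most $CKe^{ju}/n\le\kappa_j$.

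What remains is at most $2^KK!$ times the $\lambda$-measure of a set of configurations on which $D\ge e^{-C\eta L^2}$ and $\Phi$ lies in a fixed box with half-sides $2\kappa_j$. By Lemma 6, that measure is at most

$$e^{C\eta L^2+O(K)}\prod_{j<2K}4\kappa_j=\exp\{-KL+uK^2+C\eta L^2+o(L^2)\}.$$

Combining these estimates,

$$\log q_n(\theta_n)\le-KL+uK^2-\Big(\beta-\frac dt\Big)(1-\delta)\frac{vK^2}2+C\eta L^2+o(L^2).$$

Let $\eta$ and $\delta$ decrease to zero and use (20).

*Case 2: $\theta_*<\theta\le\infty$.* Choose $\theta_1\in(\theta_*,\theta)$. Put $t_*=\theta_0-\theta_*$ and $\theta_2=\theta_1+t_*$, so that $\theta_2>\theta_0$. Take $\gamma>0$ with $\theta_2\gamma^2<1$. If $d>0$, then Lemma 9(iii) gives, outside a negligible event,

$$\hat G_n[t_*\gamma\sqrt L,\infty)\ge n^{-t_*\gamma^2/2-\eta}.$$

If $d=0$, this inequality always holds for $\hat G_n$ or for its reflection, and the argument is symmetric. For all $\theta_n\ge\theta_1$ it follows that

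$$(\hat G_n*\phi_{\theta_n})[\theta_2\gamma\sqrt L,\infty)\ge n^{-\theta_2\gamma^2/2-\eta-o(1)}.$$

The same half-line has $\mathbb P_0$-probability $n^{-\theta_2^2\gamma^2/(2\theta_0)+o(1)}$. For small $\eta$, the distance $\rho$ therefore exceeds $3\varepsilon_n$. Hence $q_n(\theta_n)=O(e^{-L^3})$.

*Case 3: $\theta=0$.* Convolve both arguments of $\rho$ with $\phi_x$, for a fixed $x>0$. This replaces $(\theta_n,\theta_0)$ by $(\theta_n+x,\theta_0+x)$ and leaves $t_n\to\theta_0$ unchanged. Since $\beta\theta_0\ge d$, Case 1 applies and gives

$$\limsup L^{-2}\log q_n(\theta_n)\le-\frac1{4\operatorname{arccosh}(1+x/\theta_0)}.$$

The right side tends to $-\infty$ as $x\downarrow0$. □

## 8. Urns with more than $\sqrt n$ distinct values.

**PROOF OF THEOREM 4.** Put $\theta_1=\theta_0-s^2$, so that $H*\phi_{\theta_1}=f_0$.

*Excluding other variances.* Choose $b'\in(b,2d-1)$. Put $x_n=n^{(b'-1)/2}$ and $m=\lfloor n/2\rfloor$, and define

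$$S_i=\frac1i\sum_{l\le i}\cos Y_l-e^{-s^2/2},\qquad\bar C_i=\frac1i\sum_{l\le i}\cos X_l.$$

Under the urn, $S_i=(1-\alpha_i/i)S_{i-1}+\xi_i/i$, where the $\xi_i$ are martingale differences bounded by 2. Let $\kappa=\prod_{m<i\le n}(1-\alpha_i/i)$, so that $1-\kappa=n^{d-1+o(1)}$. Under the Bayesian model with $\theta$ fixed, the Azuma–Hoeffding inequality gives

$$|S_n-\kappa S_m|\le x_n,\qquad|\bar C_i-e^{-(\theta+s^2)/2}-e^{-\theta/2}S_i|\le x_n\quad(i=m,n),$$

except with probability $6\exp(-cn^{b'})$, uniformly in $\theta$.

Let $A_n$ now be the event that $\bar C_m$ and $\bar C_n$ are both within $x_n$ of $e^{-\theta_0/2}$. Then $\mathbb P_0^n(A_n)\to1$. On $A_n$, the displayed inequalities imply

$$(1-\kappa)\,|e^{-\theta_0/2}-e^{-(\theta+s^2)/2}|\le5x_n.$$

For large $n$ this is impossible when $|\theta-\theta_1|\ge\varepsilon$. As in the proof of Theorem 3, Markov's inequality gives

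$$R_n(\{|\theta-\theta_1|\ge\varepsilon\})\le\exp(-cn^{b'})\tag{27}$$

with probability tending to one.

*The marginal near $\theta_1$.* Fix $0<\delta<b/4$ and put $k=\lceil3/\delta\rceil$. We construct a law $\mathbb Q$ for $Y^n$ under which each conditional distribution matches the local moments of $H$.

Divide $[-L,L]$ into $O(Ln^\delta)$ cells with lengths between $n^{-\delta}/2$ and $n^{-\delta}$. Treat the complement as one outer cell. For an inner cell $I$, let $H_I=H(\cdot|I)$, with orthonormal polynomials $1,P_1,\dots,P_{2k}$. These are uniformly bounded on $I$, because $h$ varies there by a factor $1+o(1)$.

Suppose that $I$ has been visited $N$ times before step $i$. Let $\hat G_I$ be the empirical law of those visits, and put $x_{a,N}=\int P_a\,d\hat G_I$. Conditioned on $I$, the urn's prediction has the form

$$\varpi=(1-\omega)\hat G_I+\omega H_I,\qquad\omega\ge\alpha_iH(I),$$

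where $\alpha_1=1$. Under $\mathbb Q$, choose the cell according to $H$, independently of the past. If the cell is outer, or if $N<n^\delta$, draw a fresh value from $H_I$. Otherwise draw from $(1+P)\varpi$, where the polynomial $P$ has degree at most $k$ and makes the moments through order $k$ equal those of $H_I$.

This is possible as long as, for $N\ge n^\delta$,

$$|x_{a,N}|\le L/\sqrt N\quad(1\le a\le k),\qquad|x_{a,N}|\le1/L\quad(k<a\le2k).\tag{28}$$

Indeed, the Gram matrix of $1,P_1,\dots,P_k$ under $\varpi$ is then within $o(1)$ of the identity. So $P$ exists, and $\sup_I|P|\le CL/\sqrt N$. If (28) fails or the outer cell is visited, abandon the construction and follow the urn from then on.

Abandonment has probability $o(1)$. The outer cell has $H$-probability at most $e^{-cL^2}$. For $a\le k$, the process $Nx_{a,N}$ is a martingale with bounded increments, so its bound fails with probability at most $e^{-cL^2}$. For $a>k$ and $N\ge n^\delta$,

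$$x_{a,N+1}=\Big(1-\frac\omega{N+1}\Big)x_{a,N}+O(LN^{-3/2})+\frac{\xi_{N+1}}{N+1},$$

with bounded martingale differences $\xi_{N+1}$. Except with probability $e^{-cL^2}$, the initial value and all partial sums of the last two terms are $O(Ln^{-\delta/2})$. The multipliers lie in $[0,1]$, so summation by parts gives $x_{a,N}=O(Ln^{-\delta/2})$. A union bound over cells and times proves the claim.

Next we bound the relative entropy of $\mathbb Q$ with respect to $\pi_{Y^n}$. By the chain rule there are three contributions.

- There are $O(Ln^{2\delta})$ forced fresh draws. Each costs at most $\log(1/\omega)\le CL^2$.
- A tilted draw costs at most $\sup_IP^2\le CL^2/N$. The total is $O(L^4n^\delta)$.
- In choosing the cell at step $i$, the likelihood ratio is at most $1/\alpha_i\le Cn$. The cost is therefore at most $CL$ times the squared Hellinger distance between the two laws of the cell. By convexity, this squared distance is at most the chi-square divergence of the empirical cell frequencies from their $H$-probabilities. The latter has mean $O(Ln^\delta/i)$, so the total is $O(L^3n^\delta)$.

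The relative entropy is thus at most $n^{3\delta}$ for large $n$. By Markov's inequality, $d\mathbb Q/d\pi_{Y^n}\le\exp(n^{4\delta})$ with $\mathbb Q$-probability tending to one.

Finally, let $|\theta-\theta_1|\le1/n$. Expand $y\mapsto\phi_\theta(\cdot-y)$ to order $k$ in $\mathscr L^1$ on each inner cell. Until abandonment, this shows that the conditional density of $X_i$ is within $Cn^{-\delta(k+1)}\le Cn^{-3}$ of $H*\phi_\theta$. By sequential coupling, the law of $X^n$ is within $o(1)$ of $N(0,\theta+s^2)^n$ in total variation. It is therefore within $o(1)$ of $\mathbb P_0^n$, uniformly over these $\theta$.

Averaging over $\theta$ and applying (22) gives $R_n((0,\infty))\ge(c/n)\exp(-n^{4\delta})$ with probability tending to one. Together with (27), this proves the theorem. □

## REFERENCES

ASCOLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

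BARILETTO, N., LE, D., RINALDO, A. and HO, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

CLARKE, B. S. and BARRON, A. R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36** 453–471.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

ISHWARAN, H. (1998). Exponential posterior consistency via generalized Pólya urn schemes in finite semiparametric mixtures. *Ann. Statist.* **26** 2157–2178.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

LIJOI, A., MENA, R. H. and PRÜNSTER, I. (2007). Controlling the reinforcement in Bayesian non-parametric mixture models. *J. Roy. Statist. Soc. Ser. B* **69** 715–740.

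LINDSAY, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17** 722–740.

MA, Y., WU, Y. and YANG, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

MILLER, J. W. and HARRISON, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

NGUYEN, T., LE, D., BARILETTO, N. and HO, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.

ROUSSEAU, J. and MENGERSEN, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. Roy. Statist. Soc. Ser. B* **73** 689–710.

SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

WU, Y. and VERDÚ, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. In *Proc. 48th Allerton Conference on Communication, Control, and Computing* 620–628.

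ZHU, H., WILLIAMS, C. K. I., ROHWER, R. and MORCINIEC, M. (1998). Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning* (C. M. Bishop, ed.). Springer, Berlin.
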